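\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defi}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\re}{{\mathbb R}}
\newcommand{\co}{{\mathbb C}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\E}{{\mathbb E}\,}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\cV}{{\mathcal V}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\cK}{{\mathcal K}}
\newcommand{\hr}{\widehat\rho}
\newcommand{\tA}{\widetilde A}
\newcommand{\tB}{\widetilde B}
\newenvironment{pf}[1][Proof]
 {\par\smallskip\noindent{\tt #1.}\ }{\hfill$\Box$\par\medskip}

\begin{document}

\title{The size of extremal polytopes of random pairs of matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The algorithm of Guglielmi and Protasov finds the joint spectral radius
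(JSR) exactly by constructing an extremal polytope. We ask how many vertices
such a polytope must have for a random pair $\{A,\theta B\}$, where $A,B$ are
independent centered Gaussian $d\times d$ matrices, $0<\theta\le1$, and
$d\to\infty$.

For complex matrices and $\theta\le1-d^{-1/70}$ we prove that, with
probability tending to one, the JSR equals the spectral radius of $A$ and
the algorithm terminates. If $\theta$ is also bounded away from zero, the least
number of vertices of an extremal polytope is
$\exp\bigl(\Theta(\log^2d/(1-\theta))\bigr)$. So it is superpolynomial,
although the optimal product has length one. For real or complex matrices
scaled to equal norms, as in the numerical tests of the algorithm, every
extremal polytope has at least $\exp\bigl(c(d/\log d)^{1/3}\bigr)$ vertices.
The lower bounds do not depend on how the polytope is constructed.

\smallskip
\noindent\textbf{AMS 2020} {\em subject classification:} 15A60, 60B20, 52A21, 93D30
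\end{abstract}

\section{Introduction and background}

The {\em joint spectral radius} of a finite family $\cM$ of $d\times d$
matrices is
$$
\hr(\cM)\ =\ \lim_{k\to\infty}\ \max_{W\in\cM^k}\|W\|^{1/k},
$$
where $\cM^k$ consists of all products of $k$ matrices from $\cM$. Each
product bounds the JSR from below through its spectral radius, and each norm
bounds it from above. To find the JSR exactly one looks for a product and a
norm whose bounds coincide.

Throughout the paper a {\em polytope with $N$ vertices} is a balanced complex
polytope~\cite{GWZ}, that is, a set
$$
P\ =\ {\rm absco}(\cV)\ =\ \Bigl\{\sum_{v\in\cV}t_vv\ \Bigm|\ t_v\in\co,\
\sum_{v\in\cV}|t_v|\le1\Bigr\},
$$
where $\cV$ is a set of $N$ vectors spanning $\co^d$. We write
${\rm co}_s(\cV)$ for the real convex hull of $\cV\cup(-\cV)$. If a real
matrix maps a real polytope ${\rm co}_s(\cV)$ into itself, then it also maps
${\rm absco}(\cV)$ into itself. Hence our lower bounds cover real polytopes
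as well.

\begin{defi}
A polytope $P$ is $\varepsilon$-extremal for $\cM$ if
$AP\subset(1+\varepsilon)\hr(\cM)P$ for all $A\in\cM$, and extremal if this
holds with $\varepsilon=0$. We denote by $N(\cM)$ the least number of
vertices of an extremal polytope, and put $N(\cM)=\infty$ if there is none.
\end{defi}

\begin{defi}[\cite{GP}]
A product $\Pi\in\cM^n$ is dominant if there is $q<1$ such that, after
division of $\cM$ by $\rho(\Pi)^{1/n}$, every product other than the powers
of $\Pi$ and of its cyclic permutations has spectral radius less than $q$.
\end{defi}

The algorithm of Guglielmi and Protasov~\cite{GP} starts from the leading
eigenvectors of a candidate product and of its cyclic permutations. At each
iteration it applies the normalized matrices to the newest vertices and
discards the images interior to the current polytope. It terminates precisely
when the candidate is dominant and has a unique simple leading
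eigenvalue~\cite[Theorem~4]{GP}.

Our question comes from the experiments in~\cite[Section~9]{GP}. For pairs
with normally distributed entries the algorithm produced between $14$ and
$37$ vertices for $d=5$, and more than $1200$ for $d=20$. For random binary
pairs with $d=100$ it needed at most $27$. The Gaussian matrices were first
scaled to equal norms, so that a single matrix would less often be the
optimal product. Is this growth caused by the algorithm, or does a Gaussian
pair have no small extremal polytope at all? And what is the effect of the
scaling?

Let $\F$ be $\re$ or $\co$. A matrix or a vector with $d$ rows is called
{\em Gaussian} if its entries are independent centered Gaussian variables in
$\F$ of variance $1/d$ (circularly symmetric if $\F=\co$). We take
independent Gaussian $d\times d$ matrices $A,B$ and study the pairs
$$
\cM_\theta\ =\ \{A,\ \theta B\},\qquad 0<\theta\le1 .
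$$
The abbreviation w.h.p.\ means ``with probability tending to $1$ as
$d\to\infty$''. We prove that the following statements hold w.h.p.,
simultaneously for all $\theta$ in the indicated ranges.

\begin{itemize}
\item[(i)] If $\F=\co$ and $\theta\le1-d^{-1/70}$, then $A$ is dominant,
$\hr(\cM_\theta)=\rho(A)$, and the algorithm terminates
(Theorem~\ref{th1}). Note that $\rho(A)\to1$, whereas $\|\theta B\|$ is close
to $2\theta$.

\item[(ii)] If, in addition, $\theta$ is bounded away from zero, then
$\log N(\cM_\theta)$ has the exact order $\log^2d/(1-\theta)$
(Theorem~\ref{th2}). The lower bound holds for $\F=\re$ too.

\item[(iii)] For both fields, $\hr(\cM_\theta)=1+O((\log d/d)^{1/3})$. If the
matrices are scaled to equal norms, then
$\log N\ge c(d/\log d)^{1/3}$ (Theorem~\ref{th3} and Corollary~\ref{cor}).
\end{itemize}

Thus the growth cannot be removed by a better choice of starting vectors or
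by better pruning. Scaling to equal norms raises the size of the polytope
from quasi-polynomial to at least stretched exponential.

Let us compare this with earlier work. Approximating the JSR is NP-hard in
the worst case~\cite{TB}. The closest result on the size of polytopes is due
to Ahmadi and Jungers~\cite{AJ}: the number of facets of a polytope Lyapunov
function admits no bound in terms of the dimension, even for pairs of
$2\times2$ matrices. Their families are special ones, coming from long optimal
products, non-algebraicity or undecidability, and give no information on
typical inputs. On the positive side, Maesumi~\cite{Ma} conjectured that the
JSR of almost every family is attained by a finite product, and Bochi and
Laskawiec~\cite{BL} showed that such a product is not generically unique.
For centered random families of large dimension we know only of numerical
evidence~\cite{GP,Me}.

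Strong convergence of Gaussian matrices~\cite{HT} and the inequality of Kemp
and Speicher~\cite{KS} imply that $\hr(\cM_1)\to1$. This uses products of
fixed length and cannot identify the optimal one. We need estimates that are
uniform over all products of length up to $d^{1/3}$, and over all powers of
$A$. Our tools include the successive conditioning of a Gaussian matrix, as
in~\cite{Bo}, and random rounding, as in~\cite{L}. The expansion of moments
of Gaussian words in permutations is also well known; see~\cite{DP} and, for
large powers,~\cite{SD}.

The results have limitations. Termination and the upper bound for $N$ are
proved only for complex matrices, and only for $\theta\le1-d^{-1/70}$. For
$\theta=1$ we do not know whether an extremal polytope exists w.h.p., which
is why Theorem~\ref{th3} also covers $\varepsilon$-extremal polytopes. We do
not claim that the exponents $1/70$ and $1/3$ are optimal, and all statements
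are asymptotic.

Section~\ref{s2} contains the estimates for products of Gaussian matrices.
Sections~\ref{s3}, \ref{s4} and~\ref{s5} prove (i), (ii) and (iii). The
analysis of the powers of one matrix is placed in the Appendix.

We use the Euclidean norm and the corresponding operator norm $\|\cdot\|$,
the normalized Frobenius norm $\|T\|_2=(d^{-1}\,{\rm tr}\,T^*T)^{1/2}$, and
the real inner product $(x,y)={\rm Re}\,y^*x$. The real dimension of $\F^d$
is denoted by $D$. Put $A_1=A$ and $A_2=B$. For a word $w=w_1\ldots w_L$ in
the letters $1,2$ we write $|w|=L$ and $A_w=A_{w_L}\cdots A_{w_1}$. The
dimension $d$ is always large. The letters $c,C$ denote positive constants,
absolute unless stated otherwise, and
$$
\omega_d\ =\ (\log d/d)^{1/3}.
$$
For Gaussian concentration, nets and Sudakov's inequality we refer
to~\cite{V}.

\section{Products of two Gaussian matrices}\label{s2}

In this section $\F$ is either field. We start with two standard facts.

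\begin{lemma}\label{l1}
Let $n\le d$. Choose letters $a_t$ and unit vectors $q_t$, $t=1,\ldots,n$,
successively, and put $\xi_t=A_{a_t}q_t$. Suppose that $(a_t,q_t)$ is a
function of $\xi_1,\ldots,\xi_{t-1}$ and that $q_s^*q_t=0$ whenever $s<t$ and
$a_s=a_t$. Then $\xi_1,\ldots,\xi_n$ are independent Gaussian vectors.
\end{lemma}
\begin{pf}
The restrictions of a Gaussian matrix to orthogonal subspaces are independent
and Gaussian. By induction, given $\xi_1,\ldots,\xi_{t-1}$, the restrictions
of $A_1,A_2$ to the orthogonal complements of the vectors to which they have
been applied are still independent and Gaussian.
\end{pf}

\begin{lemma}\label{l2}
Let $\Xi$ be a Gaussian $d\times n$ matrix, $T$ a fixed $d\times d$ matrix,
and $H\ge n$. With probability at least $1-e^{-H}$,
$$
\|T\Xi\|\ \le\ \|T\|_2+C\|T\|\sqrt{H/d}.
$$
\end{lemma}
\begin{pf}
For a unit vector $z$ we have $\E\|T\Xi z\|^2=\|T\|_2^2$. By concentration,
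$\|T\Xi z\|$ differs from $\|T\|_2$ by at most $\delta=C\|T\|\sqrt{H/d}$,
except with probability $e^{-6H}$. Apply this on a $\frac14$-net of the unit
sphere with at most $9^{2n}$ points. The norm of the Hermitian matrix
$\Xi^*T^*T\Xi-\|T\|_2^2I$ is at most twice the largest modulus of its
quadratic form on the net, so at most $4\delta\|T\|_2+2\delta^2$. Hence
$\|T\Xi\|\le\|T\|_2+2\delta$.
\end{pf}

\subsection{The tree of images of a fixed vector}\label{s21}

Fix a unit vector $x$ and a set $\cT$ of $n<d$ nonempty words that contains
all nonempty prefixes of its elements. Put $x_w=A_wx$ and $x_\emptyset=x$.
Order the words by length and then lexicographically, so that $u'a<ua$ if and
only if $u'<u$. Let $E_w$ be the span of $x$ and of all $x_v$ with $v\in\cT$,
$v<w$. Put $\Delta_w={\rm dist}(x_w,E_w)$ and $\Delta_\emptyset=1$.

We process the words of $\cT$ in increasing order. For $w=ua$, orthogonalize
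$x_u$ against the vectors to which $A_a$ has already been applied:
$$
x_u\ =\ \alpha_wq_w+\sum_{u'<u,\ u'a\in\cT}\gamma_{u'}x_{u'},\qquad
\|q_w\|=1,\quad \alpha_w\ge\Delta_u .
$$
With $\xi_w=A_aq_w$ we get $x_w=\alpha_w\xi_w+\sum\gamma_{u'}x_{u'a}$, and
the last sum lies in $E_w$. Therefore $\Delta_w=\alpha_w\beta_w$, where
$\beta_w={\rm dist}(\xi_w,E_w)$. All these numbers are almost surely
positive, and
\begin{equation}\label{low}
\Delta_w\ \ge\ \prod_{v\ \text{a nonempty prefix of}\ w}\beta_v .
\end{equation}
By Lemma~\ref{l1} the matrix $\Xi$ with columns $\xi_w$ is Gaussian. The
space $E_w$ is spanned by $x$ and the earlier columns. So the $\beta_w$ are
independent, and for the $i$th word $D\beta_w^2$ has the $\chi^2$
distribution with $D(1-i/d)$ degrees of freedom.

In the opposite direction, for every $L$ and all scalars $c_w$,
\begin{equation}\label{up}
\Bigl\|\sum_{w\in\cT,\ |w|=L}c_wx_w\Bigr\|\ \le\
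\|\Xi\|^L\Bigl(\sum|c_w|^2\Bigr)^{1/2}.
\end{equation}
Indeed, the sum equals $A_1z_1+A_2z_2$ with $z_a=\sum_uc_{ua}x_u$. Expanding
$z_a$ in the orthonormal vectors $q_{u'a}$, we write it as $\Xi z$ with
$\|z\|^2=\|z_1\|^2+\|z_2\|^2$. Now (\ref{up}) follows by induction on $L$.

\subsection{Uniform upper bounds}

The next statement is a finite-dimensional relative of the inequality
of~\cite{KS}. It concerns sparse sums only, but holds for all of them at once.

\begin{prop}\label{p1}
W.h.p.\ the following holds for all integers $L\ge1$ and
$H\in[\log d,d/2]$. If $S$ is a set of words of length $L$ and $L|S|\le H$,
then for all scalars $c_w$
$$
\Bigl\|\sum_{w\in S}c_wA_w\Bigr\|\ \le\
3\sqrt{d/H}\ e^{CL\sqrt{H/d}}\ \Bigl(\sum|c_w|^2\Bigr)^{1/2}.
$$
\end{prop}
\begin{pf}
Fix $H,L,S$. Let $x=g/\|g\|$, where $g$ is a Gaussian vector independent of
$A,B$. For any unit vector $y$,
\begin{equation}\label{cap}
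{\mathbb P}\Bigl(|y^*x|\ge\tfrac13\sqrt{H/d}\Bigr)\ \ge\ e^{-2H}.
\end{equation}
To see this, it suffices to have $|y^*g|\ge\sqrt{H/d}$ and the component of
$g$ orthogonal to $y$ of norm at most $2$. These events are independent, and
their probabilities are at least $\frac43e^{-2H}$ and $\frac34$.

Apply \S\ref{s21} to $x$ and to the set of nonempty prefixes of words of $S$,
which has at most $H$ elements. By Lemma~\ref{l2}, the inequality
$\|\Xi\|\le e^{C\sqrt{H/d}}$ fails with probability at most $e^{-6H}$.
Suppose that $A,B$ violate the assertion for $S$ and some $c_w$. Let $y$ be a
unit vector at which $\sum c_wA_w$ attains its norm. Then
$\|\sum c_wx_w\|\ge|y^*x|\,\|\sum c_wA_w\|$. By (\ref{up}) and (\ref{cap}),
the inequality for $\|\Xi\|$ then fails with conditional probability at least
$e^{-2H}$. So the assertion fails for $S$ with probability at most $e^{-4H}$.
There are at most $H^22^H\le e^{2H}$ pairs $(L,S)$, and
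$\sum_{H\ge\log d}e^{-2H}\to0$.
\end{pf}

\begin{cor}\label{c1}
W.h.p.\ we have
\begin{equation}\label{jsr}
\hr(\cM_\theta)\ \le\ \hr(\cM_1)\ \le\ 1+C\omega_d ,\qquad 0<\theta\le1,
\end{equation}
and, for all $2\le L\le d^{1/3}$, all words $w$ of length $L$, all sets $S$ of
at most $d/(2L^3)$ such words and all signs,
\begin{equation}\label{haag}
\|A_w\|_2\le C,\qquad\Bigl\|\sum_{w\in S}\pm A_w\Bigr\|\le CL\sqrt{|S|}.
\end{equation}
\end{cor}
\begin{pf}
For (\ref{jsr}) take $|S|=1$ and $L=H=\lceil d^{1/3}\log^{2/3}d\rceil$, and use
$\hr(\cM_1)\le\max_{|w|=L}\|A_w\|^{1/L}$. For the second bound in (\ref{haag})
take $H=\lfloor d/L^2\rfloor$. For the first, apply (\ref{up}) to one word and
a basis vector $x=e_i$. Lemma~\ref{l2} with $H=2d^{1/3}$ and a union bound
over $i$ and $w$ give $\|A_we_i\|\le C$ for all of them.
\end{pf}

\subsection{Separation of the images of an arbitrary vector}

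A vertex of an extremal polytope depends on $A$ and $B$, and some products
may almost annihilate it. So we need a lower bound valid for all vectors.

\begin{prop}\label{p2}
There is $\eta>0$ such that w.h.p.\ the following holds. For every integer
$L\in[8,d^{1/3}]$ and every unit vector $x\in\F^d$ there is a word $u$ of
length $h=\lceil\log_2L\rceil$ such that $\|A_wx-A_{w'}x\|\ge\eta$ for any two
different words $w,w'$ of length $L$ beginning with $u$.
\end{prop}
\begin{pf}
Let $\eta\le\frac12$ and $s=2^h\in[L,2L)$. Suppose that (\ref{haag}) holds
and the assertion fails for $L$ and $x$. Then each of the $s$ words $u$ has
extensions $w_u>w_u'$ of length $L$ such that $Z_u=A_{w_u}-A_{w'_u}$
satisfies $\|Z_ux\|<\eta$.

Round each of the $D$ real coordinates of $x$ to one of the two nearest
multiples of $\eta/\sqrt D$, independently and without bias. The resulting
vector $y$ satisfies $\|y-x\|\le\eta$, and the mean of $\|Z_uy\|^2$ over the
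roundings is at most $\|Z_ux\|^2+\eta^2\|Z_u\|_2^2$. Hence some lattice point
$y$ with $\frac12\le\|y\|\le2$ satisfies
\begin{equation}\label{small}
\frac1s\sum_u\|Z_uy\|^2\ \le\ C\eta^2 .
\end{equation}
By comparison of volumes, there are at most $(C/\eta)^D$ lattice points of
norm at most $2$. There are at most $4^{Ls}\le e^d$ choices of the words
$w_u,w_u'$. We fix $y$ and the words, and estimate the probability
of~(\ref{small}).

Apply \S\ref{s21} to $y/\|y\|$ and to the nonempty prefixes of all $w_u,w'_u$.
Their number is $n\le4L^2\le d/8$. We have
$\|Z_uy\|\ge\frac12\Delta_{w_u}$. By (\ref{low}) and the inequality of
arithmetic and geometric means, (\ref{small}) implies
\begin{equation}\label{gm}
\prod_v\beta_v^{\,p_v}\ \le\ C\eta ,
\end{equation}
where $p_v$ is the fraction of the words $w_u$ beginning with $v$. Here
$p_v=2^{-|v|}$ for $|v|\le h$, and $p_v\le1/s$ otherwise. Therefore
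$$
p_v\le\tfrac12,\qquad \sum p_v=L,\qquad \sum p_v^2\le1+L/s\le2 .
$$
Let $\nu\ge D(1-n/d)\ge7D/8$ be the number of degrees of freedom of
$D\beta_v^2$. Since $(\log\Gamma)'(t)\ge\log(t-1)$ for $t>1$, for
$0\le\lambda\le3D/4$ we get
$$
\E\beta_v^{-\lambda}
=\Bigl(\frac D2\Bigr)^{\lambda/2}\frac{\Gamma((\nu-\lambda)/2)}{\Gamma(\nu/2)}
\le\Bigl(\frac{D}{\nu-\lambda-2}\Bigr)^{\lambda/2}
\le e^{C\lambda(\lambda+n)/d}.
$$
Take $\lambda=\frac32Dp_v$ and multiply over $v$. By independence, the moment
of order $-3D/2$ of the product in (\ref{gm}) is at most
$e^{C(d+nL)}\le e^{Cd}$. By Markov's inequality, (\ref{gm}) has probability
at most $(C\eta)^{3D/2}$. Summing over $L$, $y$ and the words we obtain at
most $(C\sqrt\eta)^D$, which tends to zero if $\eta$ is a small constant.
\end{pf}

\section{Finite termination: the case of unequal scales}\label{s3}

In this section $\F=\co$.

\begin{theorem}\label{th1}
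W.h.p., for all $0<\theta\le1-d^{-1/70}$, the matrix $A$ is dominant for
$\cM_\theta$ and has a unique simple leading eigenvalue. Moreover,
$\hr(\cM_\theta)=\rho(A)$, and Algorithm {\rm\textbf{(C)}} of~{\rm\cite{GP}},
with the candidate $A$, terminates.
\end{theorem}

The plan is to condition on $A$ and to regard its normalized powers as fixed
matrices inserted between the factors $B$. The following proposition,
proved in the Appendix, gives what we need about those powers.

\begin{prop}\label{p3}
W.h.p.\ the matrix $A$ has simple spectrum and a unique leading eigenvalue
$\lambda_1$, with $|\lambda_1|\ge1$, and the matrices $T_n=(A/\lambda_1)^n$
satisfy
\begin{equation}\label{T}
\|T_n\|_2\le1,\qquad\|T_n\|\le d^{1/2-1/40}\qquad\text{for all }n\ge0 .
\end{equation}
They converge to the spectral projector $T_\infty$ of $\lambda_1$, and
$\|T_n-T_\infty\|\le e^{-d/2}$ for $n\ge d^4$.
\end{prop}

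The constant $1$ in (\ref{T}) is what allows $\theta$ to approach $1$.

\begin{lemma}\label{l3}
W.h.p., for all $j\ge1$ and all $n_1,\ldots,n_j\ge0$,
$$
\|BT_{n_j}\cdots BT_{n_1}\|\ \le\ 3\sqrt d\ \exp\bigl(j\,d^{-1/65}\bigr).
$$
\end{lemma}
\begin{pf}
Fix $A$ as in Proposition~\ref{p3}. Put $J=\lfloor d^{1/62}\rfloor$ and
$\cK=\{T_0,\ldots,T_{d^4},T_\infty\}$. All matrices of $\cK$ satisfy
(\ref{T}), and $T_0=I$.

Fix $j\le J$, matrices $K_1,\ldots,K_j\in\cK$ and a basis vector $x_0$, and
let $x_t=BK_tx_{t-1}$. Choose successively orthonormal vectors $q_t$ so that
$K_tx_{t-1}$ is in the span of $q_1,\ldots,q_t$. By Lemma~\ref{l1} the matrix
$\Xi$ with columns $Bq_t$ is Gaussian. We have $x_t=\Xi z_t$, where
$\|z_t\|=\|K_tx_{t-1}\|$. Hence $\|z_{t+1}\|\le\|K_{t+1}\Xi\|\,\|z_t\|$, and
$$
\|x_j\|\ \le\ \Bigl(\max_{K\in\cK}\|K\Xi\|\Bigr)^j\ \|K_1x_0\| .
$$
Apply Lemma~\ref{l2} with $H=10J\log d$. There are at most
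$Jd(d^4+2)^{J+1}=o(e^H)$ choices of $j,x_0,K_1,\ldots,K_j,K$. So w.h.p., for
all of them,
$$
\|K\Xi\|\ \le\ 1+Cd^{-1/40}\sqrt{J\log d}\ =\ 1+o(1/J),
$$
and thus $\|x_j\|\le2\|K_1x_0\|$. Summing the squares over the basis vectors
gives $\|BK_j\cdots BK_1\|\le2\sqrt d$.

If some $n_t$ exceed $d^4$, replace the corresponding factors by $T_\infty$.
Since $\|B\|\le3$ w.h.p., this changes the product by at most
$J(3\sqrt d)^Je^{-d/2}\le1$. Thus all products with $j\le J$ have norm at most
$3\sqrt d$. Splitting a longer product into blocks bounds its norm by
$(3\sqrt d)^{1+j/J}$, and $J^{-1}\log(3\sqrt d)\le d^{-1/65}$.
\end{pf}

\begin{pf}[Proof of Theorem~\ref{th1}]
Put $\tA=A/\lambda_1$ and $\tB=\theta B/\lambda_1$. Dividing by $\lambda_1$
rather than by $|\lambda_1|$ affects neither spectral radii nor balanced
polytopes. Since $\log(1/\theta)\ge d^{-1/70}\ge2d^{-1/65}$, Lemma~\ref{l3}
and (\ref{T}) give
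\begin{equation}\label{decay}
\|W\|\ \le\ 3d\,\theta^{\,j/2}
\end{equation}
for every product $W$ of $\tA,\tB$ with exactly $j$ factors $\tB$. All
products are therefore bounded, and $\hr(\cM_\theta)=\rho(A)$. Applying
(\ref{decay}) to the powers of $W$ we get $\rho(W)\le\sqrt\theta$ whenever
$j\ge1$. So $A$ is dominant.

Let $v$ be a unit leading eigenvector of $A$. The vector $T_\infty Wv$ is
proportional to $v$, and $T_\infty W=\lim T_nW$ has spectral radius at most
$\sqrt\theta$ if $j\ge1$. Thus
\begin{equation}\label{ret}
T_\infty Wv=tv,\quad |t|\le\sqrt\theta,\qquad\text{if $W$ contains }\tB .
\end{equation}
In particular, the test of~\cite{GP} that rejects a wrong candidate, which
requires $|t|>1$, never applies.

Termination now follows as in~\cite{GP,GWZ}; we give the short argument. The
pair is almost surely irreducible, because $B$ has no zero entries in the
eigenbasis of $A$. The polytopes $P_k$ of the algorithm increase and satisfy
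$\tA P_k\cup\tB P_k\subset P_{k+1}$. So their spans grow until they fill
$\co^d$, and $0$ is interior to $P_d$. If the algorithm does not terminate,
there is an infinite branch $W_1v,W_2v,\ldots$ of retained points, with
$W_1=\tB$. If $\tB$ occurs along it infinitely often, then $W_kv\to0$ by
(\ref{decay}). Otherwise $W_kv\to tv$ with $|t|<1$, by (\ref{ret}). In both
cases the limit is interior to $P_d$. So $W_kv$ is discarded for large $k$,
which is a contradiction.
\end{pf}

\section{The number of vertices: the case of unequal scales}\label{s4}

\begin{theorem}\label{th2}
Let $\F=\co$ and $\theta_0\in(0,1)$. There are $c,C>0$, depending only on
$\theta_0$, such that w.h.p., for all $\theta_0\le\theta\le1-d^{-1/70}$,
$$
\exp\Bigl(c\,\frac{\log^2d}{1-\theta}\Bigr)\ \le\ N(\cM_\theta)\ \le\
\exp\Bigl(C\,\frac{\log^2d}{1-\theta}\Bigr).
$$
The lower bound also holds for $\F=\re$.
\end{theorem}

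Let us explain the order before giving the proofs. Put
$\kappa=\log(1/\theta)$, which is comparable to $1-\theta$ in this range. A
polytope with few vertices absorbs a vector in general position only after
that vector has shrunk by a power of $d$. This takes about $\kappa^{-1}\log d$
factors $\tB$. Between two of them one can insert any of $d^{\,c}$ powers of
$\tA$, which changes the direction and does not shrink the vector.

\subsection{Construction of an extremal polytope}

We add the basis vectors to the leading eigenvector. Extra initial vertices
of this kind were introduced in~\cite{GP2}.

\begin{pf}[Proof of the upper bound]
We keep the notation of Section~\ref{s3}. Let
$j_0=\lceil8\kappa^{-1}\log d\rceil$. Call a product of $\tA,\tB$, possibly
empty, {\em short} if it has at most $j_0$ factors $\tB$ and at most $d^4$
consecutive factors $\tA$. Put
$$
P\ =\ {\rm absco}\,\bigl\{Wx\ \bigm|\ W\text{ is short},\
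x\in\{e_1,\ldots,e_d,\ d^2v\}\bigr\}.
$$
This polytope contains the ball of radius $d^{-1/2}$ about the origin. It has
at most $(d+1)(j_0+1)(d^4+1)^{j_0+1}\le\exp(C\kappa^{-1}\log^2d)$ vertices. We
check that the images of each vertex $Wx$ lie in $P$. This is clear when the
new product is short.

If $\tB W$ is not short, then it has more than $j_0$ factors $\tB$. By
(\ref{decay}), $\|\tB Wx\|\le3d\cdot d^{-4}\cdot d^2\le d^{-1/2}$.

If $\tA W$ is not short, then $\tA W=T_{d^4+1}W'$ for some product $W'$. If
$x=d^2v$ and $W'$ does not contain $\tB$, then $\tA Wx=x$. In all other cases
$T_\infty W'x$ is a multiple of $v$ of norm at most $\sqrt\theta\,d^2$. This
follows from (\ref{ret}) for $x=d^2v$, and from $\|T_\infty W'\|\le3d$ for
$x=e_i$. Also $\|\tA Wx-T_\infty W'x\|\le3d^3e^{-d/2}$. Hence
$\tA Wx\in(\sqrt\theta+3d^{7/2}e^{-d/2})P\subset P$.
\end{pf}

\subsection{The lower bound}

Here $\F$ is either field, and we assume that the conclusions of
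Corollary~\ref{c1} and Proposition~\ref{p2} hold. They do not involve
$\theta$.

\begin{lemma}\label{l4}
Suppose that $\cM_\theta$ has an $\varepsilon$-extremal polytope with $N$
vertices, and let $r=(1+\varepsilon)\hr(\cM_\theta)$. Then there are a unit
vector $x\in\F^d$ and vectors $y_1,\ldots,y_{2N}\in\F^d$ of norm at most $1$
such that
$$
A_wx\ \in\ 2\,r^{|w|}\,\theta^{-j}\ {\rm co}_s\{y_1,\ldots,y_{2N}\}
$$
for every word $w$ with at most $j$ letters $2$.
\end{lemma}
\begin{pf}
Let $P={\rm absco}(\cV)$ be the polytope. If $\F=\co$, put $Q=P$ and let the
$y_i$ be the vectors $z,{\rm i}z$ for $z\in\cV$. If $\F=\re$, put
$Q={\rm Re}\,P$ and use the vectors ${\rm Re}\,z,{\rm Im}\,z$. In both cases
$y_i\in Q\subset2\,{\rm co}_s\{y_i\}$, $AQ\subset rQ$ and
$\theta BQ\subset rQ$. Scale $Q$ so that the largest norm of its points is
$1$, and let $x\in Q$ have norm $1$.
\end{pf}

\begin{pf}[Proof of the lower bound in Theorem~\ref{th2}]
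Apply Lemma~\ref{l4} with $\varepsilon=0$. Let $\kappa_0=\log(1/\theta_0)$ and
$$
\gamma=\frac1{100(1+\kappa_0)},\qquad m=\lfloor d^{\,\gamma}\rfloor,\qquad
j=\Bigl\lfloor\frac{\log d}{10\kappa}\Bigr\rfloor,\qquad L=2jm .
$$
Since $d^{-1/70}\le\kappa\le\kappa_0$, we have $8\le L\le d^{1/30}$. So
$r^L\le2$ by (\ref{jsr}). Let $u$ be the word of length $h$ that
Proposition~\ref{p2} gives for $x$ and $L$. From
$L\le\kappa^{-1}d^{\,\gamma}\log d$ and $\kappa\log(1/\kappa)\le1$ we get
$\kappa h\le2\kappa_0\gamma\log d\le\frac1{50}\log d$. Therefore
$\theta^{-(h+j)}\le d^{\,0.12}$.

Consider the $m^j$ different words
$$
w\ =\ u\ 1^{n_1}2\ 1^{n_2}2\,\cdots\,1^{n_j}2\ 1\cdots1,\qquad0\le n_t<m,
$$
each completed by letters $1$ to length $L$. This is possible as $h\le L/2$.
The vectors $A_wx$ are $\eta$-separated, so all of them except possibly one
have norm at least $\eta/2$. For each such word Lemma~\ref{l4} gives
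$$
\eta^2/4\ \le\ (A_wx,A_wx)\ \le\ 4d^{\,0.12}\max_i|(A_wx,y_i)| .
$$
So we can assign to $w$ an index $i$ with $|(A_wx,y_i)|\ge d^{-1/8}$.

Suppose that one index $i$ is assigned to a set $S$ of
$s=\lceil\sqrt d\,\rceil$ words. As $s\le d/(2L^3)$, inequality (\ref{haag})
with suitable signs yields
$$
s\,d^{-1/8}\ \le\ \Bigl(\sum_{w\in S}\pm A_wx,\ y_i\Bigr)\ \le\
Cd^{1/30}\sqrt s .
$$
This is false for large $d$. Hence $m^j-1\le2Ns$, and
$\log N\ge j\log m-\log d\ge c\,\kappa^{-1}\log^2d$.
\end{pf}

\begin{remark}{\rm
For fixed $\theta<1$ and $\F=\co$, the dominant product has length one, and all
its competitors have spectral radius at most $\sqrt\theta$ in every large
dimension. So the superpolynomial size of the polytope is due neither to a
long optimal product nor to a small gap in the definition of dominance.}
\end{remark}

\section{The number of vertices: the case of equal scales}\label{s5}

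\begin{theorem}\label{th3}
Let $\F$ be $\re$ or $\co$. W.h.p., for all $0<\theta\le1$ and all
$\varepsilon\ge0$, we have $1\le\hr(\cM_\theta)\le1+C\omega_d$, and every
$\varepsilon$-extremal polytope of $\cM_\theta$ has at least
$$
\exp\Bigl(\frac{c}{1-\theta+\varepsilon+\omega_d}\Bigr)
$$
vertices.
\end{theorem}
\begin{pf}
The upper bound for the JSR is (\ref{jsr}). The lower one holds because
$\rho(A)>1$ w.h.p.\ for both fields~\cite{R,RS}.

Put $\delta=1-\theta+\varepsilon+\omega_d$. If $\delta>1/8$, the bound
$N\ge d$ suffices. Otherwise take $L=\lfloor1/\delta\rfloor\in[8,d^{1/3}]$.
In Lemma~\ref{l4} we then have $(r/\theta)^L\le C$. By Proposition~\ref{p2},
the set $C\,{\rm co}_s\{y_i\}$ contains a set $Y$ of $2^{L-h}\ge2^{L/2}$
points at mutual distances at least $\eta$. Let $g$ be a standard normal
vector in $\re^D$. Sudakov's inequality and the usual bound for a maximum of
Gaussian variables give
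$$
c\,\eta\sqrt L\ \le\ {\mathbb E}_g\max_{y\in Y}(g,y)\ \le\
C\,{\mathbb E}_g\max_{i\le2N}|(g,y_i)|\ \le\ C\sqrt{\log(4N)} .
$$
Since $N\ge d$, this implies $\log N\ge c/\delta$.
\end{pf}

\begin{cor}\label{cor}
Let $\F$ be $\re$ or $\co$. W.h.p.\ every $\omega_d$-extremal polytope of the
pair $\{A/\|A\|,\,B/\|B\|\}$, and in particular every extremal one, has at
least $\exp\bigl(c(d/\log d)^{1/3}\bigr)$ vertices.
\end{cor}
\begin{pf}
The norms $\|A\|,\|B\|$ have the same mean, which tends to $2$, and variance
at most $1/d$. So w.h.p., up to exchanging $A$ and $B$, the pair is
proportional to $\cM_\theta$ with $0\le1-\theta\le\omega_d$.
\end{pf}

\begin{remark}{\rm
After $k$ iterations with a candidate of length $n$, the algorithm
of~\cite{GP} has at most $n2^k$ vertices. For the Gaussian pairs tested there,
termination thus requires $k+\log_2n\ge c(d/\log d)^{1/3}$ w.h.p.}
\end{remark}

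\section{Appendix}

We prove Proposition~\ref{p3}. Throughout, $\F=\co$.

\subsection{Moments of the powers of a Gaussian matrix}

\begin{lemma}\label{l5}
Let $1\le n\le d$ and $X_n=\|A^n\|_2^2$. Then
$$
\E X_n\le e^{n(n+1)/(2d)},\qquad
{\rm Var}\,X_n\le C\,\frac{n^3}{d^2}\,e^{2n^2/d},
$$
$$
\E\|A^n\|^6\le C\,d\,n^2\Bigl(1+\frac{n^2}d\Bigr)^2e^{9n^2/(2d)} .
$$
\end{lemma}
\begin{pf}
{\em The expansion.} For $p\le3$ and a permutation $\tau$ of $\{1,\ldots,p\}$
put
$$
Z_\tau\ =\ \sum_{a_1,b_1,\ldots,a_p,b_p}\ \prod_{i=1}^p\,(A^n)_{a_ib_i}\
\overline{(A^n)_{a_{\tau(i)}b_i}} .
$$
This equals $(dX_n)^p$ if $\tau$ is the identity, and
${\rm tr}\,(A^nA^{*n})^p$ if $\tau$ is a $p$-cycle.

Take $p$ disjoint directed paths with $n$ edges each, and let $V$ be the set
of their $p(n+1)$ vertices. Expanding the unconjugated factors means summing
over labellings of $V$ by $1,\ldots,d$, where path $i$ starts with the label
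$b_i$ and ends with $a_i$. A pairing in Wick's formula assigns to the $i$th
conjugated factor a sequence of edges $f_1,\ldots,f_n$, which we call
{\em route} $i$, so that every edge is used exactly once. The corresponding
term is $d^{-pn}$ if, for every $i$, the labels agree within each of the pairs
$$
(\text{start of path }i,\ \text{tail of }f_1),\qquad
(\text{head of }f_t,\ \text{tail of }f_{t+1}),\quad t<n,
$$
$$
(\text{head of }f_n,\ \text{end of path }\tau(i)),
$$
and is zero otherwise. Sending the first vertex of each pair to the second
defines a permutation $\sigma$ of $V$, which determines the routes. The labels
must be constant on its cycles. Let $|\sigma|$ be the number of points minus
the number of cycles. Then
\begin{equation}\label{wick}
\E Z_\tau\ =\ d^{\,p}\sum_\sigma d^{-|\sigma|},
\end{equation}
where the sum is over the permutations that arise in this way.

Over all permutations of $M$ points one has
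$\sum z^{|\sigma|}=\prod_{i<M}(1+iz)$. For $p=1$ this proves the first
inequality. It also shows that at most $(M^2/2)^k/k!$ permutations of $M$
points have $|\sigma|=k$.

\smallskip
{\em Connected terms.} Let $\sigma$ move $s$ vertices. Cutting the paths at
them gives $s+p$ segments; the first and the last segment of a path may have
no edges. Route $i$ begins with the first segment of path $i$. On reaching the
cut at a vertex $v$, it continues with the segment that follows the cut at
$\sigma(v)$. It finishes with the last segment of path $\tau(i)$. Form a
bipartite multigraph on the $p$ paths and the $p$ routes, in which each
segment joins the path and the route containing it. Call $\sigma$
{\em connected} if this graph is connected.

The {\em pattern} of $\sigma$ consists of the numbers of moved vertices on the
paths and of the permutation induced on these vertices, numbered in their
natural order. The pattern determines the graph. Together with the lengths of
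the segments it determines $\sigma$. At each of the $2p$ nodes of the graph
the lengths sum to $n$. So, in the connected case, the lengths on a spanning
tree are determined by the other $s-p+1$ lengths. After adding $1$ to the
lengths of the first and last segments, these are positive integers with sum
at most $M=p(n+2)$. Hence a connected pattern corresponds to at most
$$
\binom M{s-p+1}\ \le\ \Bigl(\frac sM\Bigr)^{p-1}\binom{M+p-1}s
$$
permutations.

Fix $k=|\sigma|\ge1$, so that $s\le2k$. The moved vertices can be distributed
among the paths in at most $(2k+1)^{p-1}$ ways. The induced permutation $\pi$
has no fixed points, and $|\pi|=k$. The sum of $\binom{M+p-1}s$ over all $s$
and all such $\pi$ is the number of permutations of $M+p-1$ points with
$|\cdot|=k$. Therefore
\begin{equation}\label{conn}
\sum_{\sigma\ \text{connected},\ |\sigma|=k}d^{-k}\ \le\
\Bigl(\frac{6k^2}n\Bigr)^{p-1}\frac{U^k}{k!},\qquad
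U=\frac{p^2(n+3)^2}{2d}.
\end{equation}

If $p\ge2$ and $\sigma$ is connected, then each path contains a moved vertex.
Indeed, an uncut path coincides with its route, and the two form a component.

Let $p=2$ and let $\tau$ be the identity. The disconnected terms are those in
which each route stays on its own path. They contribute exactly $(\E X_n)^2$
to $\E X_n^2$. A connected term has $k\ge2$, because a transposition between
the two paths would make route $1$ finish on path $2$. Summing (\ref{conn})
over $k\ge2$ gives ${\rm Var}\,X_n\le Cn^{-1}U^2e^U$.

Let $p=3$ and let $\tau$ be a cycle. All terms are connected, since route $i$
is adjacent to paths $i$ and $\tau(i)$. Also $s\ge3$, so $k\ge2$. By
(\ref{wick}) and (\ref{conn}),
$\E\|A^n\|^6\le\E Z_\tau\le Cd^3n^{-2}U^2(1+U)^2e^U$. Finally, $U\le Cn^2/d$
and $U\le p^2n^2/(2d)+C$ in both cases.
\end{pf}

\subsection{Proof of Proposition~\ref{p3}}

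The spectrum of $A$ is almost surely simple. Let $\lambda_1,\ldots,\lambda_d$
be the eigenvalues in order of decreasing modulus, and $R_1,\ldots,R_d$ their
spectral projectors. Let $G_1,\ldots,G_d$ be independent, $G_l$ having the
density $t^{l-1}e^{-t}/(l-1)!$ on $t>0$. We use three known facts.

\begin{itemize}
\item[(a)] (Kostlan~\cite{K}.) The set $\{d|\lambda_i|^2\}$ has the same law
as $\{G_1,\ldots,G_d\}$.

\item[(b)] (Rider~\cite{R}.) The ratio
$(\rho(A)-1)/\sqrt{\log d/(4d)}$ tends to $1$ in probability.

\item[(c)] (The mean diagonal overlap of Mehlig and Chalker~\cite{MC}; see
also~\cite{WS}.) For every measurable $f\ge0$,
$$
\E\sum_{i=1}^d\|R_i\|^2f\bigl(d|\lambda_i|^2\bigr)\ =\
\sum_{l=1}^d(d-l+1)\,\E f(G_l).
$$
\end{itemize}

By (b) there is a deterministic $\mu=(\frac12+o(1))\sqrt{\log d/d}$ such that
$\rho(A)\ge e^\mu$ w.h.p. Put $n_0=2\lceil\frac13\sqrt{d\log d}\,\rceil$. Then
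$$
n_0/d=\bigl(\tfrac43+o(1)\bigr)\mu,\qquad
n_0\mu=\bigl(\tfrac13+o(1)\bigr)\log d .
$$

{\em Powers with $n\le n_0$.} The case $n=0$ is trivial. For $1\le n\le n_0$,
Lemma~\ref{l5} gives $\E X_n\le e^{n\mu}$ and
${\rm Var}\,X_n\le Cn^3d^{-2}e^{3n\mu}$. Moreover,
$e^{2n\mu}-e^{n\mu}\ge e^{2n\mu}\,n\mu/(1+n\mu)$. By Chebyshev's inequality,
$$
\sum_{n=1}^{n_0}{\mathbb P}\bigl(X_n>e^{2n\mu}\bigr)\ \le\
\frac C{d^2\mu^2}\sum_{n\ge1}n(1+n\mu)^2e^{-n\mu}\ \le\ \frac C{d^2\mu^4}\
\le\ \frac C{\log^2d}.
$$
So w.h.p.\ $\|T_n\|_2\le1$ for all $n\le n_0$. Next,
$9n^2/(2d)\le6n\mu+o(\log d)$ uniformly for $n\le n_0$. Hence Lemma~\ref{l5}
gives
$$
\sum_{n=1}^{n_0}e^{-6n\mu}\,\E\|A^n\|^6\ \le\ d^{\,5/2+o(1)} .
$$
So w.h.p.\ $\|T_n\|\le d^{\,5/12+o(1)}$ for all $n\le n_0$. This proves
(\ref{T}) in this range.

\smallskip
{\em Powers with $n\ge n_0$.} Put
$F_n=\sum_i\|R_i\|\,|\lambda_i/\lambda_1|^n$. This sequence does not increase.
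The $R_i$ have rank one, so both $\|T_n\|$ and $\sqrt d\,\|T_n\|_2$ are at most
$F_n$. With $b=n_0/2$ and $0\le j<d$,
$$
\E(G_{d-j}/d)^b\ =\ \prod_{i=0}^{b-1}\Bigl(1+\frac{i-j}d\Bigr)\ \le\
e^{\,b^2/(2d)}\,e^{-jb/d}.
$$
Since $\sum_{j\ge0}e^{-jb/d}\le2d/b$ and
$\sum_{j\ge0}(j+1)e^{-jb/d}\le(2d/b)^2$, facts (a), (c) and the
Cauchy--Schwarz inequality give
$$
\E\sum_i\|R_i\|\,|\lambda_i|^{n_0}\ \le\ (2d/b)^{3/2}e^{\,b^2/(2d)}\ =\
d^{\,3/4+1/18+o(1)} .
$$
Also $|\lambda_1|^{n_0}\ge d^{\,1/3+o(1)}$ w.h.p. Therefore w.h.p.\
$F_{n_0}\le d^{\,17/36+o(1)}\le d^{1/2-1/40}$. This proves (\ref{T}) for all
$n\ge n_0$.

\smallskip
{\em Convergence.} The density of $\log G_l$ is at most $\sqrt l$. So the
probability that two of the numbers $\log G_l$ differ by less than $2d^{-3}$
is $O(d^{-1/2})$. By (a), w.h.p.\ $|\lambda_i/\lambda_1|\le\exp(-d^{-3})$ for
all $i\ge2$. Hence $T_\infty=R_1$, and for $n\ge d^4$
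$$
\|T_n-T_\infty\|\ \le\ F_{n_0}\exp\bigl(-(n-n_0)d^{-3}\bigr)\ \le\ e^{-d/2}.
$$
This completes the proof. \hfill$\Box$

\begin{thebibliography}{99}\small

\bibitem{AJ} A.\,A.~Ahmadi and R.\,M.~Jungers, {\em Lower bounds on complexity
of Lyapunov functions for switched linear systems}, Nonlinear Anal. Hybrid
Syst. 21 (2016), 118--129.

\bibitem{BL} J.~Bochi and P.~Laskawiec, {\em Spectrum maximizing products are
not generically unique}, SIAM J. Matrix Anal. Appl. 45 (2024), 585--600.

\bibitem{Bo} E.~Bolthausen, {\em An iterative construction of solutions of the
TAP equations for the Sherrington--Kirkpatrick model}, Comm. Math. Phys. 325
(2014), 333--366.

\bibitem{DP} G.~Dubach and Y.~Peled, {\em On words of non-Hermitian random
matrices}, Ann. Probab. 49 (2021); arXiv:1904.04312.

\bibitem{GP} N.~Guglielmi and V.~Protasov, {\em Exact computation of joint
spectral characteristics of linear operators}, Found. Comput. Math. 13 (2013),
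37--97; arXiv:1106.3755.

\bibitem{GP2} N.~Guglielmi and V.~Protasov, {\em Invariant polytopes of sets of
matrices with application to regularity of wavelets and subdivisions}, SIAM J.
Matrix Anal. Appl. 37 (2016), 18--52.

\bibitem{GWZ} N.~Guglielmi, F.~Wirth and M.~Zennaro, {\em Complex polytope
extremality results for families of matrices}, SIAM J. Matrix Anal. Appl. 27
(2005), 721--743.

\bibitem{HT} U.~Haagerup and S.~Thorbj{\o}rnsen, {\em A new application of
random matrices: ${\rm Ext}(C^*_{\rm red}(F_2))$ is not a group}, Ann. of Math.
162 (2005), 711--775.

\bibitem{KS} T.~Kemp and R.~Speicher, {\em Strong Haagerup inequalities for
free $R$-diagonal elements}, J. Funct. Anal. 251 (2007), 141--173.

\bibitem{K} E.~Kostlan, {\em On the spectra of Gaussian matrices}, Linear
Algebra Appl. 162--164 (1992), 385--388.

\bibitem{L} G.\,V.~Livshyts, {\em The smallest singular value of heavy-tailed
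not necessarily i.i.d.\ random matrices via random rounding}, J. Anal. Math.
145 (2021), 257--306.

\bibitem{Ma} M.~Maesumi, {\em Optimal norms and the computation of joint
spectral radius of matrices}, Linear Algebra Appl. 428 (2008), 2324--2338.

\bibitem{MC} B.~Mehlig and J.\,T.~Chalker, {\em Statistical properties of
eigenvectors in non-Hermitian Gaussian random matrix ensembles}, J. Math. Phys.
41 (2000), 3233--3256.

\bibitem{Me} T.~Mejstrik, {\em Algorithm 1011: Improved invariant polytope
algorithm and applications}, ACM Trans. Math. Software 46 (2020), no.~3.

\bibitem{R} B.~Rider, {\em A limit theorem at the edge of a non-Hermitian
random matrix ensemble}, J. Phys. A 36 (2003), 3401--3409.

\bibitem{RS} B.~Rider and C.\,D.~Sinclair, {\em Extremal laws for the real
Ginibre ensemble}, Ann. Appl. Probab. 24 (2014), 1621--1651.

\bibitem{SD} M.~Seleznova and N.~D\"ornemann, {\em Large powers of Ginibre
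matrices: singular-value statistics via eigenvalue traces}, arXiv:2611.41087.

\bibitem{TB} J.\,N.~Tsitsiklis and V.\,D.~Blondel, {\em The Lyapunov exponent
and joint spectral radius of pairs of matrices are hard---when not
impossible---to compute and to approximate}, Math. Control Signals Systems 10
(1997), 31--40.

\bibitem{V} R.~Vershynin, {\em High-Dimensional Probability}, Cambridge
University Press, 2018.

\bibitem{WS} M.~Walters and S.~Starr, {\em A note on mixed matrix moments for
the complex Ginibre ensemble}, J. Math. Phys. 56 (2015), 013301.

\end{thebibliography}
\end{document}
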